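# Separating the Linear and Non-linear Components of Functional Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional mixed additive noise model of Li and Tan (2026), the effect of a parent curve is the sum of a linear component and a kernel component. We ask how accurately the former can be recovered, given that the latter can approximate it arbitrarily well. For a fixed Gaussian kernel and a single Gaussian parent with any covariance, we determine the minimax mean squared error in every direction up to constant factors, and show that ridge regression attains it. This error is never $O(n^{-1/2})$, and its rate improves with the dimension of the parent. Along an eigenfunction, it has order $(\log n)^{-1-D/2}$ for a covariance of rank $D$, but equals $n^{-1/(2\alpha)+o(1)}$ for eigenvalues of order $k^{-\alpha}$. The polynomial exponent persists for i.i.d. sub-Gaussian scores taking at least three values. For the same parents, Matérn and rational quadratic kernels allow no polynomial rate. For a Gaussian parent with known covariance and polynomially decaying eigenvalues, we also obtain the minimax exponent for the whole linear operator. It equals that of functional linear regression exactly when the non-linear coefficient is at least as smooth as the linear one.

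## 1 Introduction

Causal models for multivariate functional data describe how one random curve responds to others. Li and Tan (2026) recover such a graph by ordering conditional covariance operators. To estimate these operators, they add a linear term to the nested reproducing kernel Hilbert space (RKHS) model of Lee and Li (2022). The two terms play different causal roles: the kernel term is bounded, so the linear term determines the response to a large intervention. However, both are functions of the same curve, and the kernel term can imitate the linear one on most of the data. How well can a sample tell them apart?

Related work falls into three groups. The first concerns membership in an RKHS. The Gaussian RKHS on a Euclidean domain contains no non-zero polynomial (Steinwart et al., 2006; Minh, 2010). Dette and Zhigljavsky (2021) extended this to other kernels by estimating a trend from noiseless derivatives at a point, and Bolin and Wallin (2024) related the behavior of spatial regression coefficients to RKHS membership. The second group concerns kernel parameters. Logarithmic rates that improve with a finite dimension are known for the Gaussian lengthscale; see the result of Qaqish and Li described by Pramanick and Karvonen (2026). The third concerns mixed regression. Bing and Wang (2026) give oracle inequalities for kernel ridge regression with an added linear term. Li and Tan (2026) bound the coefficient error through an unspecified restricted eigenvalue. We know of no minimax result for the linear component when the regressor is a curve.

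Our first contribution is an exact formula for the cost of imitating a linear function of a Gaussian curve by the Gaussian kernel. This cost is logarithmic in finite dimension and polynomial for polynomially decaying eigenvalues. It also gives the factor by which the linear term reduces the ridge bias of the conditional covariance operator of a linear edge.

Our second contribution is to show that this cost determines the minimax risk, for every Gaussian parent and every sample size. The optimal estimator is untruncated ridge regression on the unified covariance operator. The link between ridge regression and minimax estimation of linear functionals is classical (Speckman, 1979; Donoho, 1994), and bounding the risk through population weights follows Hirshberg and Wager (2021).

We then examine the roles of Gaussianity, of the kernel and of smoothness. Section 2 studies separability at the population level, Section 3 defines the estimator, and Section 4 states the risk bounds. Section 5 discusses their scope. All proofs are in the Supplementary Material.

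## 2 Functional Mixed Additive Noise Model and Its Separability

### 2.1 Model and Notations

Let $\mathcal H=L^2([0,1])$. Except in Theorem 4, the nested kernel is $\kappa(x,y)=\exp(-\gamma\|x-y\|^2)$ with a fixed, known $\gamma>0$, and $\mathscr H$ is its RKHS. A functional mixed additive noise model (FMANM) on a directed acyclic graph is
$$X_i=\mu_i+\sum_{j\in\mathrm{pa}(i)}\{A_{i,j}^*X_j+B_{i,j}^*\kappa(\cdot,X_j)\}+\epsilon_i. \tag{2.1}$$
Here $A_{i,j}:\mathcal H\to\mathcal H$ and $B_{i,j}:\mathcal H\to\mathscr H$ are Hilbert–Schmidt (HS). The errors are independent, centered and square integrable, and $\mu_i$ absorbs the centering constants. We write $\mathrm{pa}(i)$ and $\mathrm{nd}(i)$ for the parents and non-descendants of $i$.

Our basic case is a single edge with a centered parent,
$$Y=h(X)+\epsilon,\qquad h(x)=\mu+A^*x+B^*\kappa(\cdot,x). \tag{2.2}$$
For $v\in\mathcal H$, the target $A^*v$ equals $\lim_{t\to\infty}t^{-1}E\{Y\mid \mathrm{do}(X=tv)\}$.

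The covariance operator of $X$ is $\Gamma=\sum_k a_kf_k\otimes f_k$, where $\{f_k\}$ is an orthonormal basis and $a_1\ge a_2\ge\dots\ge0$. Put $x_k=\langle x,f_k\rangle$ and $\xi_k=\langle X,f_k\rangle$. When $a_k>0$, put $z_k=\xi_k/\sqrt{a_k}$. The symbols $\preceq$ and $\asymp$ denote inequality and equality up to constant factors.

**Assumption 1.** $X$ is Gaussian.

**Assumption 2.** The $z_k$ are i.i.d., their law has at least three support points, and $E\exp(cz_1^2)<\infty$ for some $c>0$.

Assumption 1 implies Assumption 2.

### 2.2 Separability via High-Frequency Directions

In infinite dimension, the two components can be separated locally. Let $\partial_\ell$ denote differentiation along $f_\ell$.

**Proposition 1.** *For any $x\in\mathcal H$ and any set $I$ of $J$ indices,*
$$\Big\|h(x)+\frac1{2\gamma J}\sum_{\ell\in I}\partial_\ell^2h(x)-(\mu+A^*x)\Big\|^2\le\frac{2}{J}\|B\|_{\rm HS}^2 .$$

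The limit of these averaged second derivatives is the Laplacian of Lévy (1951). The two components are thus its eigenfunctions, with eigenvalues $0$ and $-2\gamma$. Heuristically, if $a_\ell\asymp\ell^{-\alpha}$, the average over $J<\ell\le2J$ can be estimated with variance $J^{2\alpha-1}/n$. Balancing this against $1/J$ suggests the rate $n^{-1/(2\alpha)}$. The following quantity makes the trade-off exact.

**Definition 1.** The separation function of the $k$th score is
$$S_k(\lambda)=\inf_{g\in\mathscr H}\big[\lambda^{-1}\mathrm{var}\{\xi_k-g(X)\}+\|g\|_{\mathscr H}^2\big],\qquad\lambda>0 .$$

Define $q_\ell\in[0,1)$ by $q_\ell/(1-q_\ell)^2=2\gamma a_\ell$, and let $b_0=\prod_\ell(1-q_\ell)>0$. Given $k$, set $\theta_k=3/2$ and $\theta_\ell=1/2$ for $\ell\ne k$. Let $N=(N_\ell)$ have independent negative binomial entries with
$$Eu^{N_\ell}=\{(1-q_\ell^2)/(1-uq_\ell^2)\}^{\theta_\ell}.$$
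Almost surely, only finitely many entries are non-zero.

**Theorem 1.** *Under Assumption 1, if $a_k>0$, then*
$$S_k(\lambda)=a_kE\,(\lambda+U_k)^{-1},\qquad U_k=b_0q_k\prod_\ell q_\ell^{2N_\ell}. \tag{2.3}$$
*As $L=\log(1/\lambda)\to\infty$, the following hold.*

*(a) For every $\Gamma$, $S_k(\lambda)\to\infty$ and $S_k(\lambda)=o(\lambda^{-1/2})$.*

*(b) If $\Gamma$ has rank $D$, then $S_k(\lambda)\asymp L^{1+D/2}$.*

*(c) If $\log(1/a_\ell)\sim c\ell$, then $\log S_k(\lambda)\sim\pi\{L/(6c)\}^{1/2}$.*

*(d) If $a_\ell\sim c\ell^{-\alpha}$ with $\alpha>1$, then*
$$\log S_k(\lambda)=\frac{L}{2\alpha}+\{1+o(1)\}\Big\{\frac{(2\gamma c)^{1/\alpha}L}{\alpha}\Big\}^{1/2}.$$

The proof is in Section A. The separation function also measures what the linear term contributes to conditional covariance ordering. For a feature $\Phi$ of $X$, the population ridge conditional covariance is
$$\mathrm{cov}(Y)-\mathrm{cov}(Y,\Phi)\{\mathrm{cov}(\Phi)+\lambda I\}^{-1}\mathrm{cov}(\Phi,Y).$$
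Let $\Delta_{\rm non}$ and $\Delta_{\rm mix}$ be its excess over $\mathrm{cov}(\epsilon)$ for $\Phi=\kappa(\cdot,X)$ and $\Phi=(X,\kappa(\cdot,X))$, respectively.

**Proposition 2.** *Under Assumption 1, if $B=0$, then*
$$\Delta_{\rm non}=\lambda\sum_kS_k(\lambda)\,(A^*f_k)^{\otimes2},\qquad \Delta_{\rm mix}=\lambda\sum_k\frac{S_k(\lambda)}{1+S_k(\lambda)}\,(A^*f_k)^{\otimes2}.$$

The mixed bias is therefore $O(\lambda)$. Omitting the linear term costs only a logarithmic factor in case (b). In case (d) with $A\neq0$, it raises the bias to $\lambda^{1-1/(2\alpha)+o(1)}$.

## 3 Estimation

Suppose that $n$ i.i.d. copies of the curves are fully observed, and let $E_n$ denote the empirical mean. For a response $Y=X_i$ and a regressor set $\mathbb S$, put $\mathbf Z=\{X_l,\kappa(\cdot,X_l)\}_{l\in\mathbb S}$ and $\bar{\mathbf Z}=E_n\mathbf Z$. Let $\hat{\mathcal V}=E_n(\mathbf Z-\bar{\mathbf Z})^{\otimes2}$ be the empirical unified covariance operator. For $j\in\mathbb S$, let $\mathbf v$ have $v$ in the linear block of node $j$ and zeros elsewhere. The ridge estimator is
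$$\hat A_{i,j}^*v=E_n\big\{\langle(\hat{\mathcal V}+\lambda I)^{-1}\mathbf v,\mathbf Z-\bar{\mathbf Z}\rangle\,Y\big\}. \tag{3.1}$$
It can be computed from one $n\times n$ Gram matrix and does not use the law of the regressors. In model (2.2) we denote it by $\hat A^*v$.

Fix the law of $X$ and constants $R,\sigma>0$. Let $\mathcal M$ be the class of models (2.2) with $\|A\|_{\rm HS}^2+\|B\|_{\rm HS}^2\le R^2$ and $E\|\epsilon\|^2\le\sigma^2$. The minimax risk is
$$\mathcal R_n(v)=\inf_{\hat y}\sup_{\mathcal M}E\|\hat y-A^*v\|^2,$$
where $\hat y$ may depend on the law of $X$. In (3.1) we always take $\lambda=\lambda_n=\sigma^2/(nR^2)$.

## 4 Asymptotic Theory

Define $\Psi_n(v)=\sum_kv_k^2/\{1+S_k(\lambda_n)\}$.

**Theorem 2.** *(a) Under Assumption 1, for all $n$ and $v$,*
$$\frac{R^2}{8}\Psi_n(v)\le\mathcal R_n(v)\le\sup_{\mathcal M}E\|\hat A^*v-A^*v\|^2\le\Big(3+\frac{231R^2E\|\mathbf Z\|^2}{\sigma^2}\Big)R^2\,\Psi_n(v).$$
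*(b) In model (2.1), let $\mathrm{pa}(i)\subseteq\mathbb S\subseteq\mathrm{nd}(i)$, $E\|\epsilon_i\|^2\le\sigma^2$ and $\sum_l(\|A_{i,l}\|_{\rm HS}^2+\|B_{i,l}\|_{\rm HS}^2)\le R^2$. Suppose that $j\in\mathbb S$ has no descendant in $\mathbb S$ and that $\epsilon_j$ is Gaussian. Then the same upper bound holds for $E\|\hat A_{i,j}^*v-A_{i,j}^*v\|^2$, with $\Psi_n$ computed from the law of $\epsilon_j$.*

The proof is in Section B. Part (b) allows arbitrary upstream FMANM mechanisms and errors, so $X_j$ need not be Gaussian. Theorems 1 and 2 give the rates directly.

**Corollary 1.** *Under Assumption 1, $n^{1/2}\mathcal R_n(v)\to\infty$ for every $v\ne0$. If $a_k>0$, then in cases (b), (c) and (d) of Theorem 1, respectively,*
$$\mathcal R_n(f_k)\asymp(\log n)^{-1-D/2},$$
$$\mathcal R_n(f_k)=\exp\Big[-\{1+o(1)\}\pi\sqrt{(\log n)/(6c)}\Big],$$
$$\mathcal R_n(f_k)=n^{-1/(2\alpha)}\exp\Big[-\{1+o(1)\}\sqrt{(2\gamma c)^{1/\alpha}(\log n)/\alpha}\Big].$$

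**Example 1.** If $X$ is Brownian motion, then $\alpha=2$ and $\mathcal R_n(f_1)=n^{-1/4+o(1)}$. If $X$ consists of the first five Karhunen–Loève terms of Brownian motion, then $\mathcal R_n(f_1)\asymp(\log n)^{-7/2}$. The omitted terms carry less than $5\%$ of the variance and are independent of $\xi_1$. Yet they turn a logarithmic rate for the coefficient of $\xi_1$ into a polynomial one.

The polynomial rate does not depend on Gaussianity of the curve.

**Theorem 3.** *Under Assumption 2, if $a_\ell\asymp\ell^{-\alpha}$ with $\alpha>1$, then for each $k$,*
$$n^{-1/(2\alpha)-o(1)}\le\mathcal R_n(f_k)\le\sup_{\mathcal M}E\|\hat A^*f_k-A^*f_k\|^2\preceq n^{-1/(2\alpha)}.$$

**Remark 1.** The support condition cannot be dropped. For $z_\ell=\pm1$, the norm $\|X\|$ is constant. Since $x_ke^{-\gamma\|x\|^2}$ belongs to $\mathscr H$, the linear component is then not identifiable. The same happens for curves normalized to unit norm.

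The rate does depend on the kernel.

**Theorem 4.** *Let $\kappa(x,y)=\int e^{-\gamma\|x-y\|^2}\Pi(d\gamma)$, where the probability measure $\Pi$ dominates a positive multiple of Lebesgue measure on some interval $[\gamma_0,\gamma_1]$ with $0<\gamma_0<\gamma_1$. Under Assumption 2, for any eigenvalues, any $k$ and any $\delta>0$, we have $n^\delta\mathcal R_n(f_k)\to\infty$.*

This covers the Matérn and rational quadratic kernels, and $\exp(-\|x-y\|^b)$ with $0<b<2$, all of which have positive continuous mixing densities. Theorems 3 and 4 are proved in Section C.

We now return to the Gaussian kernel and estimate the whole operator. Let $\mathcal P^d$ and $\mathcal Q^d$ project onto the first $d$ eigenfunctions of $\Gamma$ and of $\Sigma=\mathrm{cov}\{\kappa(\cdot,X)\}$, respectively. For $s>0$ and $t\ge0$, let $\mathcal M_{s,t}\subseteq\mathcal M$ be defined by
$$\|(I-\mathcal P^d)A\|_{\rm HS}\le Rd^{-s},\qquad\|(I-\mathcal Q^d)B\|_{\rm HS}\le Rd^{-t},\qquad d\ge1 .$$

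**Theorem 5.** *Suppose that Assumption 1 holds, $a_\ell\asymp\ell^{-\alpha}$ with $\alpha>1$, and $\Gamma$ is known. Put $t'=\min(s,t)$ and*
$$\chi=\frac{2s}{1+(\alpha+2t')(4s+1)/(4t'+1)}.$$
*Then*
$$n^{-\chi-o(1)}\le\inf_{\tilde A}\sup_{\mathcal M_{s,t}}E\|\tilde A-A\|_{\rm HS}^2\preceq n^{-\chi}.$$
*For $t\ge s$, the risk has exact order $n^{-2s/(2s+\alpha+1)}$.*

The proof is in Section D. For $t\ge s$ we recover the rate of functional linear regression (Hall and Horowitz, 2007), so the unknown non-linear term does not affect the rate. For $t<s$ the exponent is strictly smaller. For $t=0$ it stays below $1/(2\alpha)$, however smooth $A$ is.

The case $t=s$ corresponds to the regressor-side smoothness in Assumption 5 of Li and Tan (2026). Their Theorem 3 gives the error bound $d/(\sqrt n\,\nu_dc_d)+d^{-s}/c_d$, where the restricted eigenvalue satisfies $c_d\le a_d$ and the eigengap satisfies $\nu_d\preceq d^{-\alpha-1}$. The square of that bound can vanish only if $s>\alpha$, and is then at best of order $n^{-(s-\alpha)/(s+\alpha+2)}$. The optimal rate for $A$ is faster for every $s$. Their bound, however, also covers $B$ and does not require $\Gamma$ to be known.

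## 5 Discussion

For a Gaussian parent, the single factor $1+S_k$ gives both the precision with which a linear coefficient can be learned and the reduction in ridge bias obtained by including it. With the Gaussian kernel this factor can grow polynomially, because every high-frequency direction carries a separate measurement of the non-linear component. Theorem 4 shows that this depends on the exact form of the kernel. A fitted linear component should therefore be read as the effect of a large intervention only when that form is credible.

Our results assume fully observed curves and a fixed bandwidth. We have not treated regressor sets that contain descendants of the parent of interest, nor Theorem 5 with unknown $\Gamma$.

## Supplementary Material

### A Proofs for Section 2

**Proof of Proposition 1.** Consider the smooth map $u\mapsto\kappa(\cdot,x+\sum_{\ell\in I}u_\ell f_\ell)$ into $\mathscr H$. Its values have inner products
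$$e^{-\gamma|u-u'|^2}=E\exp\{i\sqrt{2\gamma}\,\zeta^\top(u-u')\},\qquad\zeta\sim N(0,I_J).$$
Differentiating, we find that $\{1+(2\gamma J)^{-1}\sum_{\ell\in I}\partial_\ell^2\}\kappa(\cdot,x)$ has squared norm $E(1-|\zeta|^2/J)^2=2/J$. Now apply $B^*$. ∎

**Spectral preliminaries.** Let $L^2$ be the space of square integrable functions of $X$. For $w\in L^2$, put $\mathcal Kw=E\{w\,\kappa(\cdot,X)\}\in\mathscr H$ and $Tw=(\mathcal Kw)(X)$. Then $\langle\mathcal Kw,g\rangle=E\{w\,g(X)\}$. Completing the square shows that, for any law of $X$ and any $\varphi\in L^2$,
$$\min_g\big[\lambda^{-1}E\{\varphi-g(X)\}^2+\|g\|^2\big]=E(\varphi r),\qquad r=(T+\lambda)^{-1}\varphi. \tag{A.1}$$
The minimizer is $\mathcal Kr$, with residual $\lambda r$. If $Er=0$, the same holds with the variance in place of the second moment.

Now let $X$ be Gaussian, and omit the indices with $a_\ell=0$. Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Put
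$$\beta_\ell=\frac{1+q_\ell}{1-q_\ell},\qquad\phi_{\ell,j}(z)=\beta_\ell^{1/4}e^{-(\beta_\ell-1)z^2/4}H_j(\sqrt{\beta_\ell}\,z).$$
For each $\ell$, these functions form an orthonormal basis for $N(0,1)$. Mehler's formula (Zhu et al., 1998) gives
$$e^{-\gamma a_\ell(z-z')^2}=\sum_j(1-q_\ell)q_\ell^j\,\phi_{\ell,j}(z)\phi_{\ell,j}(z').$$
Gaussian integration of $\sum_jH_j(y)u^j/\sqrt{j!}=e^{uy-u^2/2}$ yields
$$\sum_j\frac{u^j}{\sqrt{j!}}E\phi_{\ell,j}=(1-q_\ell^2)^{1/4}e^{q_\ell u^2/2},\qquad\sum_j\frac{u^j}{\sqrt{j!}}E(z\phi_{\ell,j})=(1-q_\ell^2)^{3/4}ue^{q_\ell u^2/2}. \tag{A.2}$$

Since $\sum_\ell(1-E\phi_{\ell,0})<\infty$, the products $\phi_m=\prod_\ell\phi_{\ell,m_\ell}(z_\ell)$ converge in $L^2$ for finitely supported multi-indices $m$. They are orthonormal. They are also complete, because $\prod_{\ell>D}\phi_{\ell,0}\to1$ in $L^2$. Passing to the limit in Mehler's formula gives
$$T\phi_m=b_m\phi_m,\qquad b_m=b_0\prod_\ell q_\ell^{m_\ell}.$$
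Such infinite products of Gaussian kernels are studied by Gnewuch et al. (2022).

**Proof of Theorem 1.** Let $e_k$ be the $k$th unit multi-index and $(\theta)_j$ the rising factorial. By (A.2), the non-zero coefficients satisfy
$$(E\phi_{\ell,2j})^2=(1-q_\ell^2)^{1/2}\frac{(1/2)_j}{j!}q_\ell^{2j},\qquad\{E(z\phi_{\ell,2j+1})\}^2=(1-q_\ell^2)^{3/2}\frac{(3/2)_j}{j!}q_\ell^{2j}.$$
Hence $E(\xi_k\phi_m)=0$ unless $m=e_k+2\nu$ for a multi-index $\nu$, and
$$\{E(\xi_k\phi_{e_k+2\nu})\}^2=a_kP(N=\nu). \tag{A.3}$$
Put $r_k=(T+\lambda)^{-1}\xi_k$. Both $r_k$ and $Tr_k$ are odd in $\xi_k$ and even in every other score. In particular $Er_k=0$, so (A.1) gives
$$S_k(\lambda)=E(\xi_kr_k)=\lambda Er_k^2+\|\mathcal Kr_k\|^2. \tag{A.4}$$
Together with (A.3), this proves (2.3).

For the asymptotics, let the measure $W$ place mass $\prod_\ell(\theta_\ell)_{\nu_\ell}/\nu_\ell!$ at $\sum_\ell2\nu_\ell\log(1/q_\ell)$, for each $\nu$. Its Laplace transform is
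$$\Xi(\rho)=\int e^{-\rho y}\,W(dy)=\prod_\ell(1-q_\ell^{2\rho})^{-\theta_\ell}.$$
With $L_k=\log(b_0q_k/\lambda)$, formula (2.3) becomes
$$S_k(\lambda)=\frac{a_k}{b_0q_k\Xi(1)}\int\frac{W(dy)}{1+e^{y-L_k}}\asymp F(L_k),\qquad F(L)=\int\min(1,e^{L-y})\,W(dy).$$
For $0<\rho\le1$ we have $F(L)\le e^{\rho L}\Xi(\rho)$. Consequently, uniformly in $k$ and $\lambda$,
$$S_k(\lambda)\preceq(a_k/\lambda)^\rho\quad\text{whenever }\sum_\ell a_\ell^{2\rho}<\infty. \tag{A.5}$$

We use two Tauberian theorems for a measure $W$ on $[0,\infty)$ with Laplace transform $\Xi$ (Bingham et al., 1987, Theorems 1.7.1 and 4.12.1). The limits are $\rho\downarrow0$ and $y\to\infty$.

- Karamata: if $\Xi(\rho)\sim C\rho^{-b}$, then $W[0,y]\asymp y^b$.
- Kohlbecker: if $\log\Xi(\rho)\sim b/\rho$, then $\log W[0,y]\sim2\sqrt{by}$.

(a) The measure $W$ has infinite mass, so $F(L)\to\infty$. Also $e^{-L/2}\min(1,e^{L-y})\le e^{-y/2}$, and $\Xi(1/2)<\infty$ because $\Gamma$ is trace-class. Dominated convergence gives $F(L)=o(e^{L/2})$.

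(b) Here $\Xi(\rho)\sim C\rho^{-1-D/2}$. Apply Karamata's theorem and the identity $F(L)=\int_0^\infty W[0,L+u]e^{-u}du$.

(c) By Riemann sums,
$$\rho\log\Xi(\rho)\to-\tfrac12\int_0^\infty\log(1-e^{-2cu})\,du=\pi^2/(24c)=:b.$$
Taking $\rho=\sqrt{b/L}$ gives $\log F(L)\le\{2+o(1)\}\sqrt{bL}$. The reverse inequality follows from $F(L)\ge W[0,L]$ and Kohlbecker's theorem.

(d) Put $\rho_0=1/(2\alpha)$. Since $q_\ell\sim2\gamma c\ell^{-\alpha}$, as $u\downarrow0$,
$$\log\Xi(\rho_0+u)=\tfrac12\sum_\ell q_\ell^{1/\alpha+2u}+O(1)\sim b/u,\qquad b=(2\gamma c)^{1/\alpha}/(4\alpha).$$
Taking $u=\sqrt{b/L}$ gives $\log F(L)\le\rho_0L+\{2+o(1)\}\sqrt{bL}$.

For the reverse inequality, fix an integer $M\ge2$. Factor the measure $e^{-\rho_0y}W(dy)$ as a convolution $W_1*W_2$, where $W_2$ collects the indices $\ell$ divisible by $M$. Each such $\ell$ gives $W_2$ an atom of mass at least a constant times $1/\ell$, located at $2\alpha\log\ell+O(1)$. Hence there are $C_M,c_M>0$ with $W_2[y,y+C_M]\ge c_M$ for all $y\ge0$. It follows that
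$$F(L)\ge e^{-C_M}W[L,L+C_M]\ge c_Me^{-C_M}e^{\rho_0L}\,W_1[0,L].$$
Kohlbecker's theorem gives $\log W_1[0,L]\sim2\sqrt{(1-1/M)bL}$. Letting $M\to\infty$ completes the proof. ∎

**Proof of Proposition 2.** The quadratic form of the ridge conditional covariance at $y\in\mathcal H$ is
$$\min_c\big[\mathrm{var}\{\langle y,Y\rangle-\langle c,\Phi\rangle\}+\lambda\|c\|^2\big].$$
Put $v=Ay$. By parity, $E(\xi_\ell r_k)=0$ for $\ell\ne k$. Thus (A.1) and (A.4) give $\langle y,\Delta_{\rm non}y\rangle=\lambda\sum_kS_kv_k^2$. Minimizing first over the kernel coefficient, they also give
$$\langle y,\Delta_{\rm mix}y\rangle=\lambda\min_u\sum_k\{S_k(v_k-u_k)^2+u_k^2\}=\lambda\sum_k\frac{S_kv_k^2}{1+S_k}.\qquad∎$$

### B Proof of Theorem 2

Throughout this section, $\lambda=\lambda_n$.

**Lemma 1.** *Consider any bounded kernel and any law of $X$. For $0\neq u\in\mathcal H$ and $g\in\mathscr H$, let*
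$$Q=\|u\|^2+\|g\|^2+\lambda^{-1}\mathrm{var}\{\langle u,X\rangle-g(X)\}.$$
*Then $\mathcal R_n(v)\ge R^2\langle u,v\rangle^2/(8Q)$. In particular, $\mathcal R_n(f_k)\ge R^2/[8\{1+S_k(\lambda)\}]$.*

*Proof.* Let $\tau^2=R^2/(4Q)$, let $y_0$ be a unit vector, and let $\zeta\sim N(0,1)$ be independent of $X$. The two models
$$Y=\big[\pm\tau\{\langle u,X\rangle-g(X)+Eg(X)\}+\sigma\zeta\big]y_0$$
belong to $\mathcal M$. The Kullback–Leibler divergence between their sample laws is at most $2n\tau^2\lambda Q/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two targets are $\pm\tau\langle u,v\rangle y_0$, so the average of the two risks is at least $\tau^2\langle u,v\rangle^2/2$. ∎

**Lemma 2.** *Consider the setting of Theorem 2(b) without Gaussianity, and write $X=\epsilon_j$. For every centered $w\in L^2$,*
$$\frac{E\|\hat A_{i,j}^*v-A_{i,j}^*v\|^2}{R^2}\le3\|v-E(wX)\|^2+3\|\mathcal Kw\|^2+\lambda Ew^2+\frac{15Ew^2E\|\mathbf Z\|^2+12E(w^2\|X\|^2)}n .$$

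*Proof.* Write $Y=\mu_i+\mathbf C^*\mathbf Z+\epsilon_i$, where $\epsilon_i$ is independent of $\mathbf Z$. Let $\mathbf y=(\hat{\mathcal V}+\lambda I)^{-1}\mathbf v$. Given the regressors, (3.1) has bias $-\lambda\mathbf C^*\mathbf y$ and variance at most $\sigma^2\langle\mathbf y,\hat{\mathcal V}\mathbf y\rangle/n$. Its conditional risk is therefore at most $R^2\lambda\langle\mathbf v,\mathbf y\rangle$.

Put $\boldsymbol\delta=\mathbf v-E_n\{w(\mathbf Z-\bar{\mathbf Z})\}$. The sample values of $w$ are used only in this analysis and need not be observable. By the Cauchy–Schwarz inequality,
$$\langle\mathbf v,\mathbf y\rangle=\langle\boldsymbol\delta,\mathbf y\rangle+E_n\{w\langle\mathbf y,\mathbf Z-\bar{\mathbf Z}\rangle\}\le(\|\boldsymbol\delta\|^2/\lambda+E_nw^2)^{1/2}\langle\mathbf v,\mathbf y\rangle^{1/2}.$$
Hence the risk is at most $R^2(E\|\boldsymbol\delta\|^2+\lambda Ew^2)$.

Next, decompose
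$$\boldsymbol\delta=\{\mathbf v-E(w\mathbf Z)\}-(E_n-E)(w\mathbf Z)+(E_nw)\bar{\mathbf Z}.$$
Since $\|\bar{\mathbf Z}\|^2\le E_n\|\mathbf Z\|^2$ and $Ew=0$, the last term has second moment at most $n^{-2}E(w^2\|\mathbf Z\|^2)+n^{-1}Ew^2E\|\mathbf Z\|^2$. Therefore
$$E\|\boldsymbol\delta\|^2\le3\|\mathbf v-E(w\mathbf Z)\|^2+n^{-1}\{6E(w^2\|\mathbf Z\|^2)+3Ew^2E\|\mathbf Z\|^2\}.$$

Finally, $X_j=G+X$, where $G$ and the other regressors are jointly independent of $X$. Thus $E(w\mathbf Z)$ vanishes outside the blocks of node $j$. Its linear block is $E(wX)$. Its kernel block is $E\{(\mathcal Kw)(\cdot-G)\}$, which has norm at most $\|\mathcal Kw\|$ because translations are isometries of $\mathscr H$. The same independence gives
$$E(w^2\|\mathbf Z\|^2)\le2Ew^2E\|\mathbf Z\|^2+2E(w^2\|X\|^2).$$
Combining these bounds proves the lemma. ∎

The next lemma controls the unbounded linear feature without a logarithmic loss.

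**Lemma 3.** *Under Assumption 1, $\lambda E(r_k^2\|X\|^2)\le18\,\mathrm{tr}(\Gamma)\,S_k(\lambda)$.*

*Proof.* The Hermite recurrence reads $\sqrt{\beta_\ell}\,z\phi_{\ell,j}=\sqrt{j+1}\,\phi_{\ell,j+1}+\sqrt j\,\phi_{\ell,j-1}$. It implies that, for $w\in L^2$,
$$E(w^2z_\ell^2)\le\beta_\ell^{-1}\sum_m(4m_\ell+2)\{E(w\phi_m)\}^2. \tag{B.1}$$
By (A.3), it follows that
$$\lambda E(r_k^2z_\ell^2)\le a_k\beta_\ell^{-1}E\frac{(8N_\ell+6)\lambda}{(\lambda+U_k)^2}.$$
Put $p=q_\ell^2$. Differentiating the generating function gives $jP(N_\ell=j)=\theta_\ell\sum_{i=1}^jp^iP(N_\ell=j-i)$. Comparing the $i$th term below with an integral over $[p^{i+1},p^i]$, we get
$$E\frac{N_\ell\lambda}{(\lambda+U_k)^2}=\theta_\ell E\sum_{i\ge1}\frac{p^i\lambda}{(\lambda+p^iU_k)^2}\le\frac{\theta_\ell}{1-p}E\int_0^1\frac{\lambda\,du}{(\lambda+uU_k)^2}=\frac{\theta_\ell}{1-p}E\frac1{\lambda+U_k}.$$
Since $\theta_\ell\le3/2$ and $\beta_\ell(1-p)=(1+q_\ell)^2\ge1$, we obtain $\lambda E(r_k^2z_\ell^2)\le18S_k$. Multiply by $a_\ell$ and sum over $\ell$. ∎

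**Completion of the proof.** Put $u_k=v_k/(1+S_k)$, $u=\sum_ku_kf_k$ and $w=\sum_ku_kr_k$, with $r_k=0$ when $a_k=0$. By parity and (A.4),
$$v-E(wX)=u,\qquad\|u\|^2+\|\mathcal Kw\|^2+\lambda Ew^2=\sum_ku_k^2(1+S_k)=\Psi_n(v)=\langle u,v\rangle.$$
Also $\langle u,X\rangle-Tw=\lambda w$. Lemma 1 with $g=\mathcal Kw$ therefore has $Q=\Psi_n(v)$, which gives the lower bound.

By parity, Lemma 3 and Fatou's lemma, $\lambda E(w^2\|X\|^2)\le18\,\mathrm{tr}(\Gamma)\Psi_n(v)$. Substitute these bounds into Lemma 2, using $n^{-1}=\lambda R^2/\sigma^2$ and $\mathrm{tr}(\Gamma)\le E\|\mathbf Z\|^2$. This proves (b), since $15+12\cdot18=231$. The upper bound in (a) is a special case. ∎

### C Proofs of Theorems 3 and 4

For an index set $I$, write $\|x\|_I^2=\sum_{\ell\in I}x_\ell^2$. Under Assumption 2, Jensen's inequality gives
$$E\exp(\tau\|X\|_I^2)<\infty\quad\text{whenever }\tau\sum_{\ell\in I}a_\ell\le c. \tag{C.1}$$

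**Lemma 4.** *Let $|I|=D$ and $p_{\gamma,M}(x)=e^{-\gamma\|x\|_I^2}\sum_{j<M}(\gamma\|x\|_I^2)^j/j!$. In the Gaussian RKHS on $\mathbb R^I$ with parameter $\gamma$,*
$$\|p_{\gamma,M}\|^2\le M^D,\qquad\|x_kp_{\gamma,M}\|^2\le M^{D+1}/\gamma\quad(k\in I).$$
*Moreover, $0\le1-p_{\gamma,M}(x)\le(1+\tau)^{-M}\exp(\tau\gamma\|x\|_I^2)$ for every $\tau>0$.*

*Proof.* The functions $e^{-\gamma\|x\|_I^2}\prod_\ell(\sqrt{2\gamma}x_\ell)^{m_\ell}/\sqrt{m_\ell!}$ are orthonormal in this RKHS (Steinwart et al., 2006). By the multinomial theorem, $p_{\gamma,M}$ has at most $M^D$ terms in this system. They are indexed by $m=2\nu$ with $\sum_\ell\nu_\ell<M$, and their squared coefficients are $\prod_\ell\binom{2\nu_\ell}{\nu_\ell}4^{-\nu_\ell}\le1$. Multiplication by $x_k$ multiplies these by $(2\nu_k+1)/(2\gamma)\le M/\gamma$. The last claim is the Chernoff bound for a Poisson tail. ∎

**Proof of Theorem 3, upper bound.** The functions $1,z,z^2$ are linearly independent in $L^1$ of the score law. Hence there are bounded centered functions $h_1,h_2$ with
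$$E\{zh_1(z)\}=1,\qquad E\{zh_2(z)\}=0,\qquad E\{z^2h_2(z)\}=2.$$
Let $\kappa_1$ be the univariate Gaussian kernel. Put $m_\ell=E\kappa_1(\cdot,\xi_\ell)$ and $d_\ell=a_\ell^{-1}E\{h_2(z_\ell)\kappa_1(\cdot,\xi_\ell)\}$. By Taylor's formula and dominated convergence, $m_\ell\to\kappa_1(\cdot,0)$ and $d_\ell\to\partial^2\kappa_1(\cdot,0)$ in RKHS norm. Thus $\rho_\ell=\langle d_\ell,m_\ell\rangle/\|m_\ell\|^2\to-2\gamma$. For large $J\ge k$, define
$$w=\frac{h_1(z_k)}{\sqrt{a_k}\,J}\sum_{J<\ell\le2J}\Big\{1-\frac{h_2(z_\ell)}{a_\ell\rho_\ell}\Big\}.$$
Then $Ew=0$ and $E(wX)=f_k$.

By independence, $\mathcal K$ maps each summand to a tensor product of bounded norm. In coordinate $\ell$, the $\ell$th summand has the factor $m_\ell-d_\ell/\rho_\ell$, and every other summand has the factor $m_\ell$. These two factors are orthogonal, so $\|\mathcal Kw\|^2\preceq1/J$.

Since $h_1$ and $h_2$ are bounded, $E(w^2\mid z_l)\preceq J^{2\alpha-1}$ uniformly in $l$. Hence $Ew^2+E(w^2\|X\|^2)\preceq J^{2\alpha-1}$. Lemma 2 now bounds the risk by a multiple of $1/J+J^{2\alpha-1}/n$. Take $J\asymp n^{1/(2\alpha)}$.

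**Lower bound.** Fix $1/(2\alpha)<\rho'<\rho<1/2$. Let $T_\ell$ be the integral operator of $\kappa_1$ under the law of $\xi_\ell$. Let $V_\ell\in[0,1]$ be independent, where the law of $V_\ell$ is the spectral measure of $T_\ell$ at the unit vector $1$ if $\ell\ne k$, and at $z_k$ if $\ell=k$. The integral operators of the kernels restricted to the first $D$ coordinates converge to $T$ in norm. Hence (A.1) gives
$$S_k(\lambda)\le a_k\lim_{D\to\infty}E\Big(\lambda+\prod_{\ell\le D}V_\ell\Big)^{-1}\le a_k\lambda^{-\rho}\prod_\ell EV_\ell^{\rho-1}. \tag{C.2}$$

For $0<\eta\le1/2$, apply (A.1) to $T_\ell$ with the test functions of Lemma 4, taking $I=\{\ell\}$ and $M\asymp\log(1/\eta)$. By (C.1), uniformly in $\ell$,
$$P(V_\ell\le\eta)\le2E\{\eta/(\eta+V_\ell)\}\preceq\eta\log^2(1/\eta).$$
In particular, each factor in (C.2) is finite.

For $\ell\ne k$ we also have $0\le1-(T_\ell1)(x)\le\gamma(x^2+a_\ell)$. Thus $E(1-V_\ell)^2\preceq a_\ell^2$, which gives $P(V_\ell\le1/2)\preceq a_\ell^2$ and $E(1-V_\ell)\preceq a_\ell$. Combining the two probability bounds through $\min(x,y)\le x^{\rho'}y^{1-\rho'}$, we obtain
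$$EV_\ell^{\rho-1}-1=(1-\rho)\int_0^1\eta^{\rho-2}P(V_\ell\le\eta)\,d\eta\preceq a_\ell+a_\ell^{2\rho'}\int_0^{1/2}\eta^{\rho-\rho'-1}\log^2(1/\eta)\,d\eta\preceq a_\ell^{2\rho'}.$$
This is summable in $\ell$, so $S_k(\lambda)\preceq\lambda^{-\rho}$. Apply Lemma 1 and let $\rho\downarrow1/(2\alpha)$. ∎

**Proof of Theorem 4.** All integrals over $\gamma$ below are taken on $[\gamma_0,\gamma_1]$. For $m\ge1$, let $\omega$ be the polynomial of degree less than $m$ such that $\int\omega P\,d\gamma=P(0)$ for all polynomials $P$ of degree less than $m$. Expansion in Legendre polynomials gives $\|\omega\|_1+\|\omega\|_2\le C_0^m$, where $C_0>1$ depends only on the interval.

Fix $\Lambda>C_0\gamma_1$ and put $\eta=C_0\gamma_1/\Lambda$. By (C.1), we can choose $I=\{1,\dots,D\}\ni k$ with $E\exp(4\Lambda\|X\|_{I^c}^2)<\infty$. Define
$$g(x)=\int\omega(\gamma)g_\gamma(x)\,d\gamma,\qquad g_\gamma(x)=x_k\,p_{\gamma,M}(x)\,e^{-\gamma\|x\|_{I^c}^2}.$$
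By Lemma 4, $g_\gamma$ has squared norm at most $M^{D+1}/\gamma_0$ in the Gaussian RKHS with parameter $\gamma$. For any finitely many points $x^{(i)}$ and numbers $c_i$, the Cauchy–Schwarz inequality and the condition on $\Pi$ then give
$$\Big\{\sum_ic_ig(x^{(i)})\Big\}^2\preceq C_0^{2m}M^{D+1}\sum_{i,j}c_ic_j\kappa(x^{(i)},x^{(j)}).$$
Hence $g\in\mathscr H$ and $\|g\|^2\preceq C_0^{2m}M^{D+1}$.

For $y\ge0$, Taylor's formula gives
$$\Big|1-\int\omega(\gamma)e^{-\gamma y}d\gamma\Big|\le C_0^m(\gamma_1y)^m/m!\le\eta^me^{\Lambda y}.$$
Together with Lemma 4, this yields
$$|x_k-g(x)|\le|x_k|\big\{\eta^me^{\Lambda\|x\|_{I^c}^2}+C_0^m(1+\tau)^{-M}e^{\tau\gamma_1\|x\|^2}\big\}.$$
Choose $\tau$ small, and let $M$ be a large fixed multiple of $m$. Then $E\{\xi_k-g(X)\}^2\preceq\eta^{2m}$. Taking the least $m$ with $\eta^{2m}\le\lambda$ gives
$$S_k(\lambda)\le\lambda^{-\log C_0/\log(1/\eta)-o(1)}.$$
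Since $\Lambda$ is arbitrary, $\eta$ can be made arbitrarily small. Lemma 1 finishes the proof. ∎

### D Proof of Theorem 5

We first describe the spectrum of $\Sigma$. The uncentered operator $\Sigma+(\mathcal K1)^{\otimes2}$ has the non-zero eigenpairs $(b_m,\mathcal K\phi_m)$. If $m$ has an odd entry, then $\mathcal K\phi_m\perp\mathcal K1$, so this is also an eigenpair of $\Sigma$.

Let $\mathcal N(\eta)$ count the eigenvalues of $\Sigma$ above $\eta$. By interlacing, it differs from $\#\{m:b_m>\eta\}$ by at most one. Hence, for each $\delta>0$, as $\eta\to0$,
$$\eta^{-1/\alpha}\preceq\mathcal N(\eta)\preceq\eta^{-(1+\delta)/\alpha}. \tag{D.1}$$
The lower bound counts the indices $m=e_\ell$. The upper bound uses $\sum_mb_m^\rho=b_0^\rho\prod_\ell(1-q_\ell^\rho)^{-1}<\infty$ for $\rho>1/\alpha$.

Suppose first that $t\le s$. Choose integers $K\le d$ with $d^{4t+1}\asymp K^{4s+1}$ and $Kd^{\alpha+2t}\asymp n$. Then
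$$K^{-2s}\asymp(K/d)^{1/2}d^{-2t}\asymp K(K/d)^{1/2}d^\alpha/n\asymp n^{-\chi}. \tag{D.2}$$

**Upper bound.** For $k\le K$, put $J_k=\lceil(d/k)^{1/2}\rceil$. If $m=e_k+2e_\ell$ with $J_k<\ell\le2J_k$, then (A.3) gives $\{E(\xi_k\phi_m)\}^2\asymp b_m\asymp d^{-\alpha}$, uniformly in $k$ and $\ell$. Define
$$w_k=\frac1{J_k}\sum_{J_k<\ell\le2J_k}\frac{\phi_{e_k+2e_\ell}}{E(\xi_k\phi_{e_k+2e_\ell})}.$$
Then
$$Ew_k=0,\qquad E(w_kX)=f_k,\qquad Ew_k^2\asymp d^\alpha/J_k,\qquad\|\mathcal Kw_k\|^2\asymp1/J_k.$$
The multi-indices involved have entries at most three, so (B.1) gives $E(w_k^2\|X\|^2)\le14\,\mathrm{tr}(\Gamma)Ew_k^2$.

For $k\le K$, let $\tilde A^*f_k$ be the unbiased sample covariance of $w_k$ and $Y$. For $k>K$, let $\tilde A^*f_k=0$. The sample covariance is a U-statistic of order two. Its mean is $A^*f_k+B^*\mathcal Kw_k$, and its variance is $O\{d^\alpha/(nJ_k)\}$.

The vectors $\mathcal Kw_k$ are mutually orthogonal. They are combinations of eigenfunctions of $\Sigma$ with eigenvalues $O(d^{-\alpha})$. By (D.1), they are annihilated by $\mathcal Q^{d_1}$ for some $d_1\asymp d$. Bessel's inequality therefore gives
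$$\sum_{k\le K}\|B^*\mathcal Kw_k\|^2\le\max_{k\le K}\|\mathcal Kw_k\|^2\,\|(I-\mathcal Q^{d_1})B\|_{\rm HS}^2\preceq(K/d)^{1/2}d^{-2t}.$$
The truncation error, the squared bias and the total variance are thus bounded by the three respective terms in (D.2). For $t>s$, the upper bound follows from $\mathcal M_{s,t}\subseteq\mathcal M_{s,s}$.

**Lower bound.** Let $t\le s$, fix a small $\delta>0$, and put $\eta=d^{-\alpha}$. For $K/2<k\le K$, define
$$g_k=\sum_{m:\,b_m>\eta}b_m^{-1}E(\xi_k\phi_m)\,\mathcal K\phi_m.$$
These functions are mutually orthogonal. They lie in the range of $\mathcal Q^{d_2}$, where $d_2=\mathcal N(\eta)\preceq d^{1+\delta}$. By (A.5) with $\rho=(1/2+\delta)/\alpha$,
$$\|g_k\|^2+\eta^{-1}E\{\xi_k-g_k(X)\}^2=\sum_m\frac{\{E(\xi_k\phi_m)\}^2}{\max(b_m,\eta)}\le2S_k(\eta)\preceq(d/K)^{1/2}d^\delta. \tag{D.3}$$

For signs $\omega_k=\pm1$, with $y_0$ and $\zeta$ as in Lemma 1, consider the models
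$$Y=\Big[\tau\sum_{K/2<k\le K}\omega_k\{\xi_k-g_k(X)\}+\sigma\zeta\Big]y_0,\qquad K\tau^2=c_0K^{-2s}d^{-\delta(1+2t)}.$$
Here $A=\mathcal P^KA$ and $\|A\|_{\rm HS}^2\le c_0K^{-2s}$. By (D.2) and (D.3), $B=\mathcal Q^{d_2}B$ and $\|B\|_{\rm HS}^2\preceq c_0d_2^{-2t}$. Thus all these models lie in $\mathcal M_{s,t}$ when $c_0$ is small.

By the same two displays, models that differ in one sign have Kullback–Leibler divergence
$$2n\tau^2E\{\xi_k-g_k(X)\}^2/\sigma^2\preceq c_0.$$
Applying the two-point bound of Lemma 1 to each sign and averaging, as in Assouad's lemma, bounds the risk below by a multiple of $K\tau^2$. Since $\delta$ is arbitrary, the risk is at least $n^{-\chi-o(1)}$.

For $t\ge s$, use the same models with $g_k=0$, $K\asymp n^{1/(2s+\alpha+1)}$ and $K\tau^2=c_0K^{-2s}$. The divergence is then of order $n\tau^2K^{-\alpha}\asymp c_0$. The resulting lower bound has order $n^{-2s/(2s+\alpha+1)}$. ∎
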